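# Technical Note: The Cost of Grouping Classes When Splits Are Restricted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiman showed that if every split of a node is available, some optimal split keeps each class whole. We strengthen this to a sharp inequality for $K$-way splits and nonnegative concave impurities, and apply it when only some splits are available. For a family of impurities that includes gini and entropy, choosing a split from the counts of $K$ superclasses costs at most a factor $2-1/K$ in remaining impurity. The earlier bound was $2$, and the new one is best possible for gini and entropy. For binary gini splits of a nominal attribute, the best threshold on a superclass proportion is within $6/5$ of optimal. Here the earlier bound was again $2$, and no constant below $7/6$ is valid.

**Keywords:** Trees, Classification, Splits, Superclasses, Twoing

## 1. Introduction

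Many tree-growing procedures handle a multiclass node by first collecting the classes into superclasses. The twoing rule of Breiman et al. (1984) is the best known. A theorem of Breiman (1996) supports the idea: if the cases can be divided between two children in any way at all, some best division splits no class. The same holds for $K$ children. This follows from the separation theorems of Burshtein et al. (1992) and Coppersmith, Hong and Hosking (1999), as in Cicalese and Laber (2018, Lemma 5). However, the input variables can seldom realize the ideal split. We ask how much of the theorem survives when they cannot.

Let $\mathbf p=(p_1,\ldots,p_J)$ be the class proportions at a node, all positive. Let the impurity $\phi$ be nonnegative and concave on the simplex. (Breiman uses the word convex for this property.) For a nonnegative vector $\mathbf u$ with sum $|\mathbf u|$, put

$$F(\mathbf u)=|\mathbf u|\,\phi(\mathbf u/|\mathbf u|),\qquad F(\mathbf 0)=0.$$

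Then $F$ is homogeneous, concave and superadditive. Being nonnegative, it is also nondecreasing. A $K$-way split $s$, $K\ge2$, gives the children class vectors $\mathbf x^1,\ldots,\mathbf x^K\ge0$ with sum $\mathbf p$. Empty children are allowed. The *remaining impurity* is

$$R(s)=\sum_k F(\mathbf x^k),$$

and the goodness-of-split is $\phi(\mathbf p)-R(s)$. All ratios below refer to $R$.

A *grouping* $B=(C_1,\ldots,C_K)$ partitions the classes into superclasses, some possibly empty. Write $\mathbf u_C$ for $\mathbf u$ with the entries outside $C$ set to zero. The *$B$-table* of $s$ consists of the numbers $n_{kl}=|\mathbf x^k_{C_l}|$.

Call $\phi$ *regular* if $\phi(\mathbf p)=\sum_j f(p_j)$, where $f$ is concave and not identically zero, $f(0)=f(1)=0$, and

$$f(xy)\le yf(x)+xf(y),\qquad 0\le x,y\le1. \tag{1.1}$$

This is the family of Laber, Molinaro and Pereira (2018), except that concavity need not be strict. It contains the gini, $f(x)=x(1-x)$, and the entropy, $f(x)=-x\log x$.

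The closest earlier results concern this family. For a nominal attribute, Laber et al. examine the binary splits that threshold the proportion of some superclass. They prove that their Hypercube Cover search over these splits comes within a factor $2$ of optimal. Cicalese and Laber (2018, Section 3) extend the reduction to $K$ children and $K$ superclasses, where an exact solution of the reduced problem again gives the factor $2$. Both arguments bound the impurity within superclasses and the impurity between them separately. We bound the two together.

Section 2 proves the strengthened form of Breiman's theorem. It then derives the sharp factor $2-1/K$ for regular impurities and arbitrary finite sets of splits. Section 3 treats binary splits of a nominal attribute, where the factor drops to $6/5$ for the gini and cannot drop below $7/6$. Section 4 discusses the results.

## 2. Grouping Classes Costs a Factor of at Most $2-1/K$

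THEOREM 1 *Let $\phi$ be nonnegative and concave, and let $0\le\lambda\le1$. For every $K$-way split $s$ there is a grouping $B$ such that*

$$\sum_k F\big(\mathbf p_{C_k}+\lambda\,\mathbf x^k_{C_k^c}\big)\le\Big(1+\lambda-\frac\lambda K\Big)R(s). \tag{2.1}$$

At $\lambda=0$, the left side is the remaining impurity of a split that divides no class. This case is Breiman's theorem, since adding a constant to $\phi$ does not change the best split. At $\lambda=1$, child $k$ receives the whole of its superclass and also retains all the other cases it had under $s$.

**Proof:** We use randomized rounding with nonlinear probabilities. Put $\alpha_{jk}=x^k_j/p_j$. If some $\alpha_{jk}=1$, assign class $j$ to $C_k$. Otherwise assign it to $C_k$ with probability

$$q_{jk}=\frac1{Z_j}\,\frac{\alpha_{jk}}{1-\lambda\alpha_{jk}},\qquad Z_j=\sum_k\frac{\alpha_{jk}}{1-\lambda\alpha_{jk}}.$$

The function $\alpha/(1-\lambda\alpha)$ is convex and $\sum_k\alpha_{jk}=1$, so $Z_j\ge1/(1-\lambda/K)$.

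Consider coordinate $j$ of the $k$th vector in (2.1). For a class of the first kind it equals $x^k_j$. For any other class its expectation is

$$p_j\big[q_{jk}(1-\lambda\alpha_{jk})+\lambda\alpha_{jk}\big]=\Big(\frac1{Z_j}+\lambda\Big)x_j^k\le\Big(1+\lambda-\frac\lambda K\Big)x_j^k.$$

By concavity, monotonicity and homogeneity of $F$, (2.1) holds in expectation. Therefore it holds for some $B$. ■

Now let $\phi$ be regular. Then $F$ is defined on lists of any length, and for lists $\mathbf u,\mathbf v$,

$$F(\mathbf u,|\mathbf v|)\le F(\mathbf u,\mathbf v)\le F(\mathbf u,|\mathbf v|)+F(\mathbf v). \tag{2.2}$$

The first inequality is subadditivity of $f$. The second is a form of the subsystem property used by Laber et al. To obtain it, sum (1.1) over $j$ with $x=|\mathbf v|/(|\mathbf u|+|\mathbf v|)$ and $y=v_j/|\mathbf v|$. For the entropy it is an equality.

Define the criterion

$$U(B,s)=\sum_k F\big(\mathbf p_{C_k},(n_{kl})_{l\ne k}\big).$$

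It depends on $s$ only through the $B$-table. It equals $R(s)$ when $s$ sends each $C_k$ entirely to child $k$.

THEOREM 2 *If $\phi$ is regular, then every $K$-way split satisfies*

$$R(s)\le\min_B U(B,s)\le\Big(2-\frac1K\Big)R(s). \tag{2.3}$$

*Consequently, if $\mathcal S$ is any finite set of $K$-way splits and $(\hat B,\hat s)$ minimizes $U$ over all groupings and all $s\in\mathcal S$, then $R(\hat s)\le(2-1/K)\min_{\mathcal S}R$.*

**Proof:** By the first inequality in (2.2), $U(B,s)$ is at most the left side of (2.1) with $\lambda=1$. This gives the upper bound.

For the lower bound, fix $B$. Applying the second inequality in (2.2) to one superclass after another gives

$$F(\mathbf x^k)\le F\big(\mathbf x^k_{C_k},(n_{kl})_{l\ne k}\big)+\sum_{l\ne k}F(\mathbf x^k_{C_l}).$$

Sum over $k$, collect the terms by superclass, and use superadditivity:

$$R(s)\le\sum_k\Big[F\big(\mathbf x^k_{C_k},(n_{kl})_{l\ne k}\big)+\sum_{m\ne k}F(\mathbf x^m_{C_k})\Big]\le U(B,s).\qquad ■$$

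For the entropy, the usual criterion applied to the superclasses does as well.

COROLLARY *Let $\phi$ be the entropy. Choose $B$ and $\hat s\in\mathcal S$ to maximize the entropy decrease in the $K$-superclass problem. Then $R(\hat s)\le(2-1/K)\min_{\mathcal S}R$. In particular, entropy twoing is within $3/2$ of optimal on every finite set of binary splits.*

**Proof:** By the chain rule, the decrease is $\phi(\mathbf p)-V(B,s)$, where

$$V(B,s)=\sum_kF(\mathbf p_{C_k})+\sum_kF(n_{k1},\ldots,n_{kK}).$$

Merging classes cannot increase mutual information, so $R(s)\le V(B,s)$. The equality case of (2.2) and $n_{kk}\le|\mathbf p_{C_k}|$ give $V(B,s)\le U(B,s)$. Thus (2.3) holds with $V$ in place of $U$. ■

PROPOSITION 1 *Let $\phi$ be regular with $f'(1)$ finite, as for gini and entropy, and let $J=K+1$. Then the constant in (2.1) is best possible for every $\lambda$. Also, for every $\epsilon>0$ there are a node and a split $s$ such that, for each $B$, some split $s'$ with the same $B$-table has $R(s')\ge(2-1/K-\epsilon)R(s)$, where $R(s)>0$.*

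The proof is in the Appendix. It follows that no criterion depending only on $\mathbf p$, $B$ and the $B$-table satisfies (2.3) with a smaller constant.

## 3. Nominal Attributes

Suppose an attribute takes finitely many values. Value $v$ has mass $m_v$ and class distribution $\boldsymbol\eta_v$. Let $R^*$ be the least remaining impurity over all divisions of the values into two sets. A *threshold split* separates $\{v:\eta_v(C)>\tau\}$ from the other values, for some set $C$ of classes and some $\tau$. Let $R^{\rm thr}$ be the least remaining impurity of a threshold split.

For two classes, $R^{\rm thr}=R^*$ (Breiman et al., 1984). If every value is pure, the same equality follows from Breiman's theorem. The bound of Laber et al. for the general case is $R^{\rm thr}\le2R^*$.

THEOREM 3 *For any number of classes and values:*

*(a) If $\phi$ is regular, then $R^{\rm thr}\le\frac32R^*$.*

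*(b) If $\phi$ is the gini, then $R^{\rm thr}\le\frac65R^*$.*

*(c) If $\phi$ is the gini, and each child of some optimal split contains a class of proportion at least $1-\epsilon$, where $\epsilon\le1/4$, then $R^{\rm thr}\le\frac{7}{6(1-\epsilon)}R^*$.*

**Proof of (a):** By Theorem 2, some $B=(C,C^c)$ and some split of the values have $U(B,s)\le\frac32R^*$. For this $B$, $U$ is a concave function of $(n_{11},n_{12})$. These pairs have as convex hull the polygon

$$\sum_v[0,1]\cdot m_v\big(\eta_v(C),\eta_v(C^c)\big).$$

The minimum is at a corner. Each corner uniquely maximizes a linear form, so it comes from a set $\{v:c_1\eta_v(C)+c_2\eta_v(C^c)>0\}$. This is a threshold split, and $R\le U$ there. ■

**Proof of (b):** Take an optimal split. Let its children have class distributions $\boldsymbol\mu,\boldsymbol\nu$ and class vectors $\mathbf x=P_L\boldsymbol\mu$, $\mathbf y=P_R\boldsymbol\nu$. If a child is empty or $\boldsymbol\mu=\boldsymbol\nu$, every split is optimal. Otherwise put $\mathbf d=\boldsymbol\mu-\boldsymbol\nu$ and $S=\|\mathbf d\|^2/2$. With $\mathbf e_j$ the $j$th unit vector, let

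$$w_j=\tfrac12\big(\|\mathbf e_j-\boldsymbol\nu\|^2-\|\mathbf e_j-\boldsymbol\mu\|^2\big)=d_j+\tfrac12\big(\|\boldsymbol\nu\|^2-\|\boldsymbol\mu\|^2\big).$$

Then $\mathbf w\cdot\boldsymbol\mu=S$ and $\mathbf w\cdot\boldsymbol\nu=-S$. Number the classes so that

$$a=w_1\ge\cdots\ge w_J=-b,\qquad a,b>0.$$

The gini has the familiar variance form $F(\mathbf u)=\min_{\mathbf c}\sum_ju_j\|\mathbf e_j-\mathbf c\|^2$ (see Chou, 1991). Keeping $\boldsymbol\mu,\boldsymbol\nu$ as centers, we find that any split $s'$ with left vector $\mathbf x'$ satisfies

$$R(s')\le R^*+2\,\mathbf w\cdot(\mathbf x-\mathbf x'). \tag{3.1}$$

*A random threshold.* Let $\xi\in(0,1]$ have a continuous distribution function $G$, and define

$$\delta(\tau)=\sup_{z\ge0}\,(z+\tau)(1-G(z)),\qquad \gamma(\omega)=\sup_{z>0}\,(1/z-\omega)G(z).$$

Fix a set $C$ of classes. Let $s'$ send a value with distribution $\boldsymbol\eta$ to the left when

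$$z=\frac{a\,\eta(C)}{b\,\eta(C^c)}>\xi.$$

This is a threshold split, and the value goes left with probability $G(z)$. We have

$$\mathbf w\cdot\boldsymbol\eta\le\sum_{j\notin C}\eta_j(bz+w_j)\quad(z<\infty),\qquad -\mathbf w\cdot\boldsymbol\eta\le\sum_{j\in C}\eta_j(a/z-w_j)\quad(z>0).$$

A value on the left of the optimal split changes sides with probability $1-G(z)$, and we apply the first inequality to it. A value on the right changes sides with probability $G(z)$, and we apply the second. In the excluded cases the probability is zero. Summing over the values gives

$$\mathbb E\,\mathbf w\cdot(\mathbf x-\mathbf x')\le\sum_{j\notin C}x_j\,b\,\delta(w_j/b)+\sum_{j\in C}y_j\,a\,\gamma(w_j/a). \tag{3.2}$$

Interchanging left and right, any set $C'$ yields a random threshold split $s''$ with

$$\mathbb E\,\mathbf w\cdot(\mathbf x-\mathbf x'')\le\sum_{j\notin C'}y_j\,a\,\delta(-w_j/a)+\sum_{j\in C'}x_j\,b\,\gamma(-w_j/b). \tag{3.3}$$

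Let $c_j$ be the sum of the two terms that class $j$ contributes to (3.2) and (3.3). Averaging (3.1) over $s'$ and $s''$ shows that

$$R^{\rm thr}\le R^*+\sum_jc_j. \tag{3.4}$$

*The choice of $G$, $C$ and $C'$.* Take

$$G(z)=\frac{2z}{\max(5-5z,\;3-z)},\qquad0\le z\le1.$$

Let $C$ consist of class $1$ and those other classes with $w_j\ge0$ whose term in (3.2) is smaller inside $C$ than outside. Let $C'$ consist of class $J$ and those other classes with $w_j<0$ whose term in (3.3) is smaller inside $C'$ than outside.

*Sharing $R^*$ among the classes.* Put $t_j=\min(1/3,\,1-w_j/a)$ and $t'_j=\min(1/3,\,1+w_j/b)$, and define

$$\ell_j=\sum_{i<j}(1-t_i)\mu_i+t_j\sum_{i>j}\mu_i,\qquad r_j=\sum_{i>j}(1-t'_i)\nu_i+t'_j\sum_{i<j}\nu_i.$$

Each pair of classes is counted with total weight one, so $\sum_j\mu_j\ell_j=\sum_{i<j}\mu_i\mu_j=\phi(\boldsymbol\mu)/2$. The same holds on the right. Hence $\sum_j(x_j\ell_j+y_jr_j)=R^*/2$. The Appendix shows that

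$$c_j\le\tfrac25\,(x_j\ell_j+y_jr_j)\quad\text{for every }j. \tag{3.5}$$

Thus $\sum_jc_j\le R^*/5$, and (3.4) gives (b). ■

**Proof of (c):** The gini satisfies $2u_k(1-u_k)\le\phi(\mathbf u)\le2(1-u_k)$ for every distribution $\mathbf u$ and class $k$. If the same class $k$ is in the majority in both children, then $R^*\ge2(1-\epsilon)(1-p_k)\ge(1-\epsilon)\phi(\mathbf p)$, and any split will do.

Otherwise the majority classes are $1$ and $J$ in the numbering above. Also $a,b\le1$, and $|w_j|\le2\epsilon$ for $1<j<J$. Use (3.4) with $C=\{1\}$, $C'=\{J\}$ and $\xi$ uniform on $[1/4,1]$. Then $\gamma(1)=\delta(0)=1/3$, and so $\delta(\tau)\le1/3+\max(\tau,0)$.

With $M=\sum_{j\ne1}x_j+\sum_{j\ne J}y_j$, this gives $\sum_jc_j\le(1/3+2\epsilon)M$. Since $R^*\ge2(1-\epsilon)M$, the result follows. ■

PROPOSITION 2 *Let $\phi$ be regular with $f'(1)$ finite. There are attributes with six values and three classes for which $R^{\rm thr}/R^*$ is arbitrarily close to $7/6$ and both optimal children are arbitrarily close to pure.*

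The example is in the Appendix. In particular, the limit $7/6$ in part (c) is exact.

## 4. Discussion and Conclusions

When all splits are available, Breiman's theorem says that grouping the classes loses nothing. When the available splits are arbitrary, the worst loss for gini and entropy is exactly the factor $2-1/K$, in the sense of Theorem 2 and Proposition 1. The upper bound applies equally to univariate splits, linear combination splits, and look-ahead trees with $K$ leaves.

A nominal attribute is more favorable because the threshold can be moved. The worst ratio $R^{\rm thr}/R^*$ lies in $[7/6,6/5]$ for the gini and in $[7/6,3/2]$ for the entropy. We have not determined either constant exactly. These bounds assume that the candidate thresholds are compared by their $J$-class impurity. We make no claim for the split selected by CART's gini-based twoing score.

The results measure what superclasses preserve, and searching all groupings still takes time exponential in $J$. If the aim is only to approximate the best gini partition for fixed $K$, Laber and Murtinho (2018) give an approximation scheme based on $k$-means, whose splits need not be threshold splits.

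## Appendix

### Derivation of (3.5)

Interchanging the children reverses the order of the classes, negates $\mathbf w$, and exchanges $(a,\mathbf x,\ell)$ with $(b,\mathbf y,r)$. So it is enough to treat $w_j\ge0$.

**The functions $\gamma$ and $\delta$.** Let $0\le\omega\le1$. The expression $(1/z-\omega)G(z)$ is monotone on each of $(0,1/2]$, $[1/2,1]$ and $[1,\infty)$. Comparing endpoint values gives

$$\gamma(\omega)=\max\big(1-\omega,\;(4-2\omega)/5\big). \tag{A.1}$$

For $0\le z<1$, the quantity $1-G(z)$ equals either $(7-2/u)/5$ with $u=1-z$, or $3(1-2/u)$ with $u=3-z$. For $\tau\ge-1$, the arithmetic-geometric mean inequality therefore gives

$$\delta(\tau)\le\max\Big\{\tfrac15\big(\sqrt{7+7\tau}-\sqrt2\big)^2,\;3\big(\sqrt{3+\tau}-\sqrt2\big)^2\Big\}.$$

At $\tau=-\frac23,-\frac13,0,\frac25$ this is at most $\frac1{24},\frac7{48},\frac5{16},\frac35$ respectively. From its definition, $\delta$ is convex, $\delta(-1)=0$, and $\delta(\tau)-\tau$ is nonincreasing. It follows that

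$$\delta(\tau)\le\max\Big(\frac{1+2\tau}3,\;\frac15+\tau\Big),\qquad\tau\ge0, \tag{A.2}$$

$$\delta(-\omega)\le\begin{cases}5/16-\omega/2,&0\le\omega\le1/3,\\ 1/4-5\omega/16,&1/3\le\omega\le2/3,\\ (1-\omega)/8,&2/3\le\omega\le1.\end{cases} \tag{A.3}$$

**Lower bounds on $\ell_j$ and $r_j$.** Every class $i$ with $w_i<0$ has $i>j$ and $1-t'_i\ge-w_i/b$. Hence

$$r_j\ge-\mathbf w\cdot\boldsymbol\nu/b=S/b. \tag{A.4}$$

Since $S\ge(d_1-d_J)^2/4=(a+b)^2/4\ge ab$, we have $r_1\ge a$. Also $c_1=y_1a(\gamma(1)+\delta(-1))=\frac25ay_1$. This proves (3.5) for $j=1$.

Now let $1<j<J$, and put

$$P=d_1-d_j=a-w_j,\qquad Q=d_j-d_J=b+w_j.$$

Then

$$S\ge\tfrac12(d_1^2+d_j^2+d_J^2)\ge\tfrac13(P^2+PQ+Q^2). \tag{A.5}$$

Write $\sum'$ for a sum over $i\notin\{1,j,J\}$, so that $\sum'd_i=-(d_1+d_j+d_J)$. Using $t'_J=0$, $t'_j=1/3$ and $\nu_i\ge-d_i$, we get

$$r_j\ge\nu_J+\tfrac13{\textstyle\sum'}\nu_i\ge(P+2Q)/3. \tag{A.6}$$

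We also claim that

$$\ell_j\ge(1-t_j)P+t_jQ. \tag{A.7}$$

Since $t_1=0$ and $\mu_i\ge d_i$,

$$\ell_j\ge d_1+t_j{\textstyle\sum'}d_i=(1-t_j)P+t_jQ+(1-3t_j)d_j.$$

This proves (A.7) unless $t_j<1/3$ and $d_j<0$. In that case $d_i<0$ for all $i>j$, so

$$\ell_j\ge\mu_1+\tfrac13\sum_{1<i<j}\mu_i\ge d_1+\tfrac13{\textstyle\sum'}d_i=(2P+Q)/3.$$

Moreover $Q>w_j>2a/3>P$, and (A.7) again follows.

**Reduction to two variables.** Divide $b,w_j,P,Q,\ell_j,r_j$ by $a$, and call the results $b,\omega,P,Q,\ell,r$. Thus $P=1-\omega$ and $Q=b+\omega$. The identity

$$P^2+PQ+Q^2-3b\Big(1+\frac\omega3-\frac b9\Big)=\frac43\Big(b-\frac34\Big)^2+\Big(\omega-\frac12\Big)^2,$$

together with (A.4)–(A.6), implies

$$r\ge\bar r(b)=\max\Big(1+\frac\omega3-\frac{2b}{15},\;\frac{1+\omega+2b}3\Big)\ge\frac89+\frac\omega3.$$

The two branches of $\bar r$ meet at $b=5/6$. Put

$$D=\max\big((b+2\omega)/3,\;b/5+\omega\big),\qquad\Gamma=\gamma(\omega),$$

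and let $E$ be the right side of (A.3). By (A.2) and the choice of $C$, for every $q\in[0,1]$,

$$c_j/a\le\min(x_jD,\;y_j\Gamma)+y_jE\le x_j\,qD+y_j\big[(1-q)\Gamma+E\big].$$

Take $q=\min(1,\,2\ell/(5D))$. If $q=1$, then (3.5) holds because $E\le\frac5{16}<\frac25\cdot\frac89$. Otherwise it is enough to prove

$$\Delta=\bar r(b)+\Gamma\rho-\tfrac52(\Gamma+E)\ge0 \tag{A.8}$$

for some lower bound $\rho$ on $\ell/D$. When $\omega\le2/3$, (A.7) reads $\ell\ge(b+2-\omega)/3$, and we take $\rho=\min(\rho_1,\rho_2)$ with

$$\rho_1=1+\frac{2-3\omega}{b+2\omega},\qquad\rho_2=\frac53\Big(1+\frac{2-6\omega}{b+5\omega}\Big).$$

Here $\rho=\rho_1$ for $b\ge5\omega/2$, and $\rho=\rho_2$ for $b\le5\omega/2$.

**Case $0\le\omega\le1/3$.** Here $\Gamma=1-\omega$. For $b\le5/6$, both $\bar r$ and $\rho$ are nonincreasing in $b$. So we may assume $b\ge5/6$, where $\rho=\rho_1$.

In $\rho_1$ use $1/z\ge2/\sqrt3-z/3$ with $z=b+2\omega$. The resulting lower bound on $\Delta$ is nondecreasing in $b$, because $(1-\omega)(2-3\omega)\le2$. Set $b=5/6$ and note that $2/\sqrt3-5/18>7/8$. This gives

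$$\Delta\ge\frac{103}{288}-\frac{21}8\omega+\frac{143}{24}\omega^2-2\omega^3\ge\frac{103}{288}-\frac{21}8\omega+5\omega^2.$$

The last quadratic has negative discriminant, so it is positive.

**Case $1/3\le\omega\le2/3$.** Here $\Gamma=(4-2\omega)/5\le1$ and $\frac52(\Gamma+E)=\frac{21}8-\frac{57}{32}\omega$.

For $b\ge5/6$, the slope of $\bar r$ is $2/3$, that of $\rho_1$ is at least $-4/9$, and that of $\rho_2$ is nonnegative. So $\Delta$ increases with $b$ there. On $[0,5/6]$ we have $\rho=\rho_2$, and $\Delta$ is concave in $b$. It remains to check the two endpoints:

$$\Delta\big|_{b=0}=\frac{1079\omega^2-1036\omega+256}{480\,\omega},\qquad\Delta\big|_{b=5/6}=\frac{19422\omega^2-17523\omega+4028}{1440\,(1+6\omega)}.$$

Both numerators have negative discriminant, so both values are positive.

**Case $2/3\le\omega\le1$.** Now $t_j=P\le1/3$, and (A.7) reads $\ell\ge P(b+2\omega)$. Since $D\le(b+2\omega)/2$, we may take $\rho=2P$. With $\Gamma=(2+2P)/5$, $E=P/8$ and $\bar r\ge11/9-P/3$,

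$$\Delta\ge\frac29-\frac{203}{240}P+\frac45P^2.$$

The right side decreases on $[0,1/3]$ and equals $7/240$ at $P=1/3$. This completes the proof of (A.8), and hence of (3.5). ■

### Proofs of the propositions

By homogeneity we may use unnormalized masses. Put $g(x)=f(x)/x$, which is nonincreasing. By (1.1), $g(xy)\le g(x)+g(y)$. Let

$$\Lambda=g(1/N)-f'(1).$$

As $N\to\infty$, $\Lambda$ is bounded away from zero and is $O(\log N)$. For fixed $z>0$, the difference $g(z/(N+O(1)))-g(1/N)$ stays bounded, and it tends to zero if $g$ is bounded.

Consequently, a vector with one entry $N+O(1)$, whose other entries are fixed and sum to $m$, has $F=(m+o(1))\Lambda$. Call $m$ its *minority mass*. A vector with two entries of order $N$ has $F$ of order $N$, which is far larger.

**Proof of Proposition 1:** Give classes $1,\ldots,K$ mass $N$ each, and give a further class $0$ mass $K$. Let child $k$ of $s$ contain class $k$ and one unit of class $0$. Then $R(s)\sim K\Lambda$.

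Consider (2.1) with $\lambda>0$. Its left side has order $N$ unless $k\in C_k$ for all $k\ge1$. In that case the total minority mass is $K+\lambda(K-1)$, wherever class $0$ is placed. So the constant cannot be lowered. For $\lambda=0$ it is attained by any optimal split.

For the second statement, note that every grouping puts two of the $K+1$ classes together.

If these are $k,l\ge1$, exchange $K$ units of class $k$ for $K$ units of class $l$ between children $k$ and $l$. The $B$-table is unchanged, and the total minority mass becomes $3K$.

If they are $0$ and $k$, let each other child trade its unit of class $0$ for a unit of class $k$ from child $k$. The table is again unchanged, and the total minority mass becomes $2K-1$.

In both cases $R(s')\ge(2-1/K-o(1))R(s)$. ■

**Proof of Proposition 2:** Fix $\epsilon>0$ and take six values with class vectors

$$(N,0,0),\quad(2,1,0),\quad(1,0,2+\epsilon),$$

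$$(0,N,0),\quad(1,2,0),\quad(0,1,2+\epsilon).$$

For large $N$, only splits separating the two large values need be considered. Separating the first row from the second gives total minority mass $6+2\epsilon$. Each small value moved to the other side adds exactly $1$.

The split into rows is not a threshold split. For $C=\{1\}$, the proportion $1/3$ in the second row lies strictly between the proportions $1/(3+\epsilon)$ and $2/3$ in the first. The case $C=\{2\}$ is symmetric, and $C=\{3\}$ cannot separate the large values. Complements of these sets give the same splits.

Finally, the threshold $1/2$ on class $1$ misplaces exactly one small value. Hence $R^{\rm thr}/R^*\to(7+2\epsilon)/(6+2\epsilon)$ as $N\to\infty$, and $\epsilon$ is arbitrary. ■
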